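\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}

\title{A short proof of the convergence rate of local approximation MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local approximation MCMC (LA-MCMC) samples from an expensive target density by running a Metropolis--Hastings algorithm on a surrogate that is refined during the run. Davis, Marzouk, Smith, and Pillai bound its mean squared error after $T$ steps by $O(\log(T)^3/T)$. We give a short, self-contained proof of their theorem under the same assumptions. The error is written as a telescoping sum, a martingale, and a remainder, and a single supermartingale controls the remainder. No coupling, hitting time, burn-in period, or covariance estimate is needed. The argument also improves the rate to $O(\log(T)^2/T)$, holds for every $T\ge2$, and makes the dependence on the starting point explicit.

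\medskip\noindent
\textbf{Keywords} Markov chain Monte Carlo $\cdot$ surrogate models $\cdot$ Lyapunov functions $\cdot$ martingales
\end{abstract}

\section{Introduction}\label{sec:intro}

Markov chain Monte Carlo (MCMC) ordinarily evaluates the target density at every step, which can be unaffordable. A surrogate lowers this cost at the price of a bias. Refining the surrogate during the run can remove the bias, but the samples then no longer form a Markov chain, and standard error bounds do not apply. This paper gives an elementary error analysis for one such method.

\citet{Conrad2016,Conrad2018} developed MCMC with continually refined local approximations and proved ergodicity under restrictive tail conditions. \citet{Davis2022} made two changes to the method. They let the error tolerance at state $x$ and time $t$ scale as $V(x)/\sqrt t$, where $V$ is a Lyapunov function of the exact chain. They also tilt the acceptance probability toward moves that lower $V$. Their main result (Theorem~1 of that paper) bounds the mean squared error (MSE) of the resulting LA-MCMC algorithm by $C\log(T)^3/T$ for large $T$.

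Their argument, the only one for this theorem that we know of, goes through the distributions of the individual samples. It waits for the process to hit a sublevel set of $V$, compares it with the exact chain, tunes a burn-in time, and restarts the comparison near each time of interest. It then derives bias and covariance estimates, sums over pairs of times, and uses a second burn-in for general starting points.\footnote{The covariance estimate (Lemma~4 of the arXiv version) also needs amending as printed. The exact chain satisfies its hypotheses with arbitrarily small approximation error $\delta$, and letting $\delta\to0$ would make samples at distinct times uncorrelated. Our proof has no corresponding step.}

We work directly with the sum of the samples. A standard decomposition writes it as a telescoping sum, a martingale, and a remainder. The first two are immediate to bound. Up to a factor $O(\log T)$, the $t$th term of the remainder is at most
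\begin{equation}\label{eq:w}
 w_t=\frac{V(X_t)}{V(X_t)+\sqrt t}.
\end{equation}
The difficulty is to show that $w_1+\dots+w_T$ has $L^2$ norm $O(\sqrt T)$. Only first moments of $V(X_t)$ are available, so bounding the terms separately gives $O(T^{3/4})$. Our observation is that $w_t$ measures the relative downward drift of the process $1+V(X_t)/\sqrt t$. Multiplying the drift inequalities for this process bounds an exponential moment of the whole sum, from any starting point.

\paragraph{Other related work.}
The martingale decomposition goes back to \citet{Gordin1969}. \citet{AndrieuMoulines2006} brought it to adaptive MCMC through the Poisson equation, and \citet{LaitinenVihola2024} give an accessible account. Solving the Poisson equation only approximately, as we do, is also an established device \citep{MaxwellWoodroofe2000,AtchadeFort2010}. Our supermartingale is a time-dependent instance of the construction used with Donsker--Varadhan drift conditions; see \citet{KontoyiannisMeyn2005}. The sign argument by which LA-MCMC inherits the Lyapunov inequality is due to \citet{Davis2022}, and we repeat it in Lemma~\ref{lem:step}. What we add is the choice of the weight \eqref{eq:w} and its supermartingale, which lets these tools reach the rate $1/T$ up to logarithms.

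The closest antecedents are two papers of Johndrow and Mattingly, who apply the Poisson equation to a fixed approximate kernel with error $\epsilon$. Under a Doeblin condition and a uniform error bound they obtain an MSE of order $\epsilon^2+1/T$ \citep{JM2017a}. Under Lyapunov conditions and a state-dependent error bound they obtain order $\epsilon+1/T$, for a class that includes unbounded functions \citep[Theorem~1.11]{JM2017b}. LA-MCMC need not satisfy the hypotheses of the first result, and the second gives only $T^{-1/2}$ at the relevant scale $\epsilon=T^{-1/2}$. \citet{JOB2017} study errors that are sent to zero during the run. \citet[Theorem~3.2]{RudolfSchweizer2018} bound the perturbation of the marginal distributions by $O(\epsilon\log(1/\epsilon))$ when the one-step total variation error is at most $\epsilon V$. For a survey, see \citet{RSQ2024}.

\paragraph{Scope.}
We keep the hypotheses of \citet{Davis2022}. As in their analysis, the proposal does not change with time, and the accuracy of the surrogate is an assumption. We do not study the construction or the cost of the surrogate.

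\paragraph{Organization of the paper.}
Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:theory} states the assumptions and the theorem, and Section~\ref{sec:conclusions} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{Local approximation MCMC}\label{sec:algorithm}

Let $\pi=\exp\cL$ be the target density on $\R^d$, let $q(\cdot\mid x)$ be a proposal density, and let $V:\R^d\to[1,\infty)$. All functions are taken to be measurable. We describe the parts of Algorithm~1 of \citet{Davis2022} that enter the analysis. The relevant parameters are $\gamma_0>0$, $\gamma_1>1/2$, $\tau_0\ge1$, and $\eta\ge0$.

\subsection{Refinement schedule and tail correction}

At time $t$ the algorithm is at level $\ell(t)=\lfloor(t/\tau_0)^{1/(2\gamma_1)}\rfloor$, and its refinement threshold at $x$ is $\gamma_0\ell(t)^{-\gamma_1}V(x)$. With $\varepsilon_t=\eta\gamma_0\ell(t)^{-\gamma_1}$, the tail correction is
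\[
 Q_t(x,y)=
 \begin{cases}
  +\varepsilon_t\,(V(x)+V(y)) & \text{if } V(y)<V(x),\\
  -\varepsilon_t\,(V(x)+V(y)) & \text{if } V(y)\ge V(x).
 \end{cases}
\]
Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$,
\begin{equation}\label{eq:eps}
 \varepsilon_t\le 2^{\gamma_1}\eta\gamma_0\sqrt{\tau_0/t}\qquad(t\ge\tau_0).
\end{equation}
For $t<\tau_0$ the level is zero and a convention is needed. We allow any $\varepsilon_t\in[0,\infty]$ at those times, where $\varepsilon_t=\infty$ means that a proposal is accepted exactly when it lowers $V$.

\subsection{The sampler}

Start at $X_1=x$. At step $t\ge1$, draw $X_t'\sim q(\cdot\mid X_t)$ and possibly refine the surrogate for $\cL$, calling the result $\hL_t$. Then set $X_{t+1}=X_t'$ with probability
\begin{equation}\label{eq:accept}
 \hat a_t=\min\left\{1,\ \exp\!\Big(\hL_t(X_t')-\hL_t(X_t)+Q_t(X_t,X_t')\Big)\frac{q(X_t\mid X_t')}{q(X_t'\mid X_t)}\right\},
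\end{equation}
and set $X_{t+1}=X_t$ otherwise. In LA-MCMC, $\hL_t$ is a local polynomial fit to earlier density evaluations. It may depend on the whole history and on auxiliary randomness. The only property of it that we use is Assumption~\ref{as:approx} below.

\section{Theoretical results}\label{sec:theory}

Let $K$ be the exact Metropolis--Hastings kernel with proposal $q$ and target $\pi$. The following are Assumptions 1--3 of \citet{Davis2022}.

\begin{assumption}[Lyapunov inequality]\label{as:drift}
For some $\alpha\in(0,1]$ and $\beta\in[0,\infty)$, the inequality $KV\le(1-\alpha)V+\beta$ holds on $\R^d$.
\end{assumption}

\begin{assumption}[Geometric ergodicity]\label{as:mix}
For some $R\in(0,\infty)$ and $\gamma\in[0,1)$, we have $\|K^n(y,\cdot)-\pi\|_{TV}\le R\gamma^n$ whenever $n\ge0$ and $V(y)\le4\beta/\alpha$.
\end{assumption}

\begin{assumption}[Surrogate accuracy]\label{as:approx}
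At every step, almost surely,
\[
 |\hL_t(X_t)-\cL(X_t)|+|\hL_t(X_t')-\cL(X_t')|\le|Q_t(X_t,X_t')|.
\]
\end{assumption}

Throughout, $f:\R^d\to[-1,1]$ satisfies $\pi(f)=0$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:drift}--\ref{as:approx}, LA-MCMC started at any $x\in\R^d$ satisfies
\begin{equation}\label{eq:main}
 \E\left[\Big(\frac1T\sum_{t=1}^Tf(X_t)\Big)^2\right]\le C\,\frac{(\log T)^2}{T}\left(1+\frac{(\log V(x))^2}{T}\right)
 \qquad\text{for all }T\ge2,
\end{equation}
where $C$ depends only on $\alpha,\beta,R,\gamma,\gamma_0,\gamma_1,\tau_0$, and $\eta$.
\end{theorem}

For $T>T_0(x)=\max\{3,(\log V(x))^2\}$, the right side of \eqref{eq:main} is at most $2C(\log T)^2/T\le2C(\log T)^3/T$. Theorem~\ref{thm:main} therefore contains Theorem~1 of \citet{Davis2022}, with a constant that does not depend on $x$.

\section{Conclusions}\label{sec:conclusions}

The convergence rate of LA-MCMC follows from two facts about a single step. The step obeys the Lyapunov inequality of the exact chain, and its law is within $O(V(X_t)/\sqrt t)$ of an exact step in total variation. Our bound applies to any adapted process with these two properties. The remaining logarithms come from the number of terms in the approximate solution of the Poisson equation. We leave open whether they can be removed under the same assumptions.

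\appendix
\section{Proofs of the theoretical results}\label{app:proofs}

We write $V_t=V(X_t)$ and $\|Y\|_2=(\E Y^2)^{1/2}$. The weights \eqref{eq:w} satisfy
\begin{equation}\label{eq:min}
 \min\{1,\,cV_t/\sqrt t\}\le(1+c)\,w_t\qquad(c\ge0),
\end{equation}
because the left side times $V_t+\sqrt t$ is at most $V_t+cV_t$.

\subsection{General bounds for adapted processes}

Let $(X_t)_{t\ge1}$ be any process with $X_1=x$ that is adapted to a filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. In this subsection we suppose that there is a constant $\kappa$ such that, for all $t\ge1$ and all bounded $h$,
\begin{align}
 \E_tV_{t+1}&\le(1-\alpha)V_t+\beta,\label{eq:D}\\
 |\E_th(X_{t+1})-Kh(X_t)|&\le\kappa\,w_t\|h\|_\infty.\label{eq:P}
\end{align}
Both properties are verified for LA-MCMC in Section~\ref{sec:step}.

\subsubsection{Initial bounds}

The first lemma is the main step of the proof.

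\begin{lemma}[Accumulated error]\label{lem:sum}
Let $W_T=\sum_{t=1}^Tw_t$ and $B=\log(1+V(x))+2\beta\sqrt T$. Under \eqref{eq:D}, $\|W_T\|_2\le(B+1)/\alpha$.
\end{lemma}

\begin{proof}
Put $Z_t=1+V_t/\sqrt t$, so that $Z_t\ge1$ and $w_tZ_t=V_t/\sqrt t$. By \eqref{eq:D},
\[
 \E_tZ_{t+1}\le Z_t-\frac{\alpha V_t}{\sqrt t}+\frac{\beta}{\sqrt t}
 \le Z_t\Big(1-\alpha w_t+\frac\beta{\sqrt t}\Big)
 \le Z_t\,e^{-\alpha w_t+\beta/\sqrt t}.
\]
Thus $Z_t\exp\big(\sum_{s<t}(\alpha w_s-\beta/\sqrt s)\big)$ is a supermartingale that starts at $1+V(x)$. Since $Z_{T+1}\ge1$ and $\sum_{s\le T}s^{-1/2}\le2\sqrt T$, we get $\E e^{\alpha W_T-B}\le1$. As $u^2\le e^u$ for $u\ge0$, it follows that $\|(\alpha W_T-B)_+\|_2\le1$, and so $\|\alpha W_T\|_2\le B+1$.
\end{proof}

The second lemma concerns only the exact chain. Its conclusion is standard \citep[Chapters 15--16]{MeynTweedie2009}, and here an induction suffices.

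\begin{lemma}[Mixing]\label{lem:mix}
Let $\rho=\max\{\gamma,1-3\alpha/4\}$ and $M=\max\{1,2R\}$. Under Assumptions \ref{as:drift} and \ref{as:mix}, $|K^nf|\le M\rho^nV$ for all $n\ge0$.
\end{lemma}

\begin{proof}
The case $n=0$ holds because $|f|\le1\le V$. Assume the bound for $n$. If $V(y)\le4\beta/\alpha$, Assumption~\ref{as:mix} gives $|K^{n+1}f(y)|\le2R\gamma^{n+1}\le M\rho^{n+1}V(y)$. Otherwise Assumption~\ref{as:drift} gives $KV(y)\le\rho V(y)$, and so $|K^{n+1}f(y)|\le M\rho^nKV(y)\le M\rho^{n+1}V(y)$.
\end{proof}

\subsubsection{Application to the mean squared error}

\begin{theorem}\label{thm:general}
Let $T\ge2$, and let $m$ be the least positive integer with $\rho^m\le T^{-1/2}$. Under Assumptions \ref{as:drift} and \ref{as:mix} and conditions \eqref{eq:D} and \eqref{eq:P},
\[
 \Big\|\sum_{t=1}^Tf(X_t)\Big\|_2\le2m+m\sqrt T+(\kappa m+1+M)\,\frac{B+1}{\alpha}.
\]
\end{theorem}

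\begin{proof}
Let $g=\sum_{n=0}^{m-1}K^nf$. Then $|g|\le m$ and $f=g-Kg+K^mf$, so
\begin{align*}
 f(X_t)={}&\big[g(X_t)-g(X_{t+1})\big]+\big[g(X_{t+1})-\E_tg(X_{t+1})\big]\\
 &+\big[\E_tg(X_{t+1})-Kg(X_t)+K^mf(X_t)\big].
\end{align*}
Sum over $1\le t\le T$. The first brackets telescope, and their sum has absolute value at most $2m$. The second brackets are martingale differences with variance at most $m^2$, so their sum has $L^2$ norm at most $m\sqrt T$. For $t\le T$, Lemma~\ref{lem:mix} gives $|K^mf(X_t)|\le\min\{1,MV_t/\sqrt t\}$. By \eqref{eq:min} and \eqref{eq:P}, the third bracket therefore has absolute value at most $(\kappa m+1+M)w_t$. Lemma~\ref{lem:sum} bounds the sum of these terms.
\end{proof}

\subsection{Inheriting the one-step conditions}\label{sec:step}

Now let $(X_t)$ be the LA-MCMC process, and let $\mathcal F_t$ be the history of the algorithm just before $X_t'$ is drawn.

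\begin{lemma}[One step]\label{lem:step}
Under Assumptions \ref{as:drift} and \ref{as:approx}, conditions \eqref{eq:D} and \eqref{eq:P} hold with $\kappa=2(1+c)$, where $c=\sqrt{\tau_0}\,\max\{1,\,2^{\gamma_1+2}(2+\beta)\eta\gamma_0\}$.
\end{lemma}

\begin{proof}
Let $r_t$ be the exact Metropolis--Hastings ratio for the move from $X_t$ to $X_t'$, and let $a_t=\min\{1,r_t\}$ and $V_t'=V(X_t')$. By \eqref{eq:accept} and Assumption~\ref{as:approx}, $\hat a_t=\min\{1,r_te^{\xi_t}\}$ for some $\xi_t$ between $0$ and $2Q_t(X_t,X_t')$. The smaller of $a_t$ and $\hat a_t$ is at least $e^{-|\xi_t|}$ times the larger, so $|\hat a_t-a_t|\le|\xi_t|\max\{a_t,\hat a_t\}$. The definition of $Q_t$ now gives
\begin{equation}\label{eq:cases}
 \begin{aligned}
  0\le\hat a_t-a_t&\le4\varepsilon_tV_t &&\text{if }V_t'<V_t,\\
  0\le a_t-\hat a_t&\le4\varepsilon_t\,a_tV_t' &&\text{if }V_t'\ge V_t.
 \end{aligned}
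\end{equation}
For $t<\tau_0$ we use only the two lower bounds, which also hold when $\varepsilon_t=\infty$.

For bounded or nonnegative $h$,
\begin{align*}
 \E_th(X_{t+1})&=\E_t\big[\hat a_th(X_t')+(1-\hat a_t)h(X_t)\big],\\
 Kh(X_t)&=\E_t\big[a_th(X_t')+(1-a_t)h(X_t)\big].
\end{align*}
The first integrand minus the second is $(\hat a_t-a_t)(h(X_t')-h(X_t))$. For $h=V$ this is nonpositive by \eqref{eq:cases}. Hence $\E_tV_{t+1}\le KV(X_t)$, which proves \eqref{eq:D}.

For bounded $h$, the left side of \eqref{eq:P} is at most $2\|h\|_\infty\E_t|\hat a_t-a_t|$. We have $\E_t[a_tV_t']\le KV(X_t)\le(1+\beta)V_t$. So for $t\ge\tau_0$, \eqref{eq:cases} and \eqref{eq:eps} give
\[
 \E_t|\hat a_t-a_t|\le4(2+\beta)\varepsilon_tV_t\le cV_t/\sqrt t.
\]
Also $|\hat a_t-a_t|\le1$ always, and $cV_t/\sqrt t\ge1$ for $t<\tau_0$. Thus $\E_t|\hat a_t-a_t|\le\min\{1,cV_t/\sqrt t\}$ for every $t$, and \eqref{eq:min} yields \eqref{eq:P}.
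\end{proof}

\subsection{Final estimate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:step}, Theorem~\ref{thm:general} applies. We have $m\le1+\log T/(2\log(1/\rho))$ and $B+1\le2+\log V(x)+2\beta\sqrt T$. Hence, for all $T\ge2$,
\[
 \Big\|\sum_{t=1}^Tf(X_t)\Big\|_2\le C'(\log T)\big(\sqrt T+\log V(x)\big),
\]
where $C'$ depends only on $\alpha,\beta,\rho,M$, and $\kappa$. Squaring and dividing by $T^2$ gives \eqref{eq:main} with $C=2(C')^2$.
\end{proof}

\end{document}
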